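# The Asymptotic Accuracy of Optimal Curator–Decider Teams with Correlated Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one agent shortlists answers and another picks from the list, some misalignment between them is known to help. We ask how accurate such a team can be when its members are designed optimally and none of them is told the answer. In our model, each of $m$ answers independently carries $n$ i.i.d. features over a finite alphabet, and each agent has its own view of them. The views may be correlated in any way, provided their law on wrong answers has full support. An agent's ranking does not depend on the list it receives.

As $n\to\infty$, we determine the optimal accuracy, up to $o(1)$ and an arbitrarily slowly growing factor in $m$. One formula covers two classes of teams: unrestricted curator–decider pairs, and chains of any depth whose agents score each answer separately. The optimal agents threshold the potentials of an entropic optimal transport problem, which can require a curator to discard its own favorite answers. We derive a necessary and sufficient condition for a mixed team in these classes to handle exponentially more answers than every homogeneous team. Finally, unrestricted chains of three calls can beat the formula. If every agent is informative, exponentially long chains reach the threshold of a Bayesian who sees all the evidence.

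## 1 Introduction

Many decisions are made in stages. A model proposes diagnoses and a physician selects one, or one language model filters candidate solutions for another. Shahkar et al. [2026] model this as *composition*: a *curator* narrows the answers and a *decider* makes the final pick. They evaluate a team against two benchmarks:

1. **Complementarity:** the team beats each of its members acting alone.
2. **Diversity gain:** the team beats teams made of copies of one member.

Their theorems concern two Mallows or Plackett–Luce agents with the same temperature and values. The best such pair ranks the correct answer first and ranks the wrong answers in opposite orders.

A designer cannot follow this prescription, because it requires knowing which answer is correct. Real agents have imperfect evidence, unequal ability and correlated errors. What the designer controls is how each agent turns its evidence into a ranking. This leaves three questions. What is the best accuracy a team can reach? What kind of misalignment reaches it? Does deeper composition help? We answer them for large answer sets, in the model of Section 3.

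**Example 1.** *For each answer, each of two agents sees $n$ signs. On a wrong answer the signs are unbiased, and the agents see the same sign 99.5% of the time. On the correct answer, the curator's signs have mean $0.1$ and the decider's have mean $0.5$. Alone, each agent does best by ranking answers by their sum. As $n\to\infty$:*

- *With $e^{0.14n}$ answers, each agent alone fails, and so does any team of its copies.*
- *The mixed team also fails there if both agents rank by their sums, whatever the list size.*
- *If the curator instead discards the answers with the highest sums, the mixed team can succeed with $e^{0.56n}$ answers.*

*The curator's favorites are the wrong answers most likely to mislead the decider. Appendix C verifies these claims.*

**Our contributions:** Section 2 reviews earlier work and Section 3 gives the model. In Section 4, Theorem 1 determines the optimal accuracy of unrestricted pairs, and of chains that score answers separately. Its hardest part is the upper bound for pairs. That bound covers every curator and every random-ranking decider, even when they share randomness, use the labels of answers and compare answers with each other. We then settle both benchmarks for these teams, and find the threshold of the best curator for a fixed Plackett–Luce decider with additive logits.

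Section 5 shows that the formula fails beyond these two classes. In an explicit example, a third call raises the optimal accuracy from $o(1)$ to $1-o(1)$.

## 2 Related Work

**Human-algorithm collaboration.** Donahue et al. [2024] prove complementarity for aligned, equally accurate Mallows agents with lists of size two. Song et al. [2025] and Shahkar et al. [2026] add misalignment. These papers take central rankings as given, whereas we derive rankings from evidence and optimize over them.

Bansal et al. [2021] observe that the most accurate model need not be the best teammate. De Toni et al. [2024] show that finding an optimal list for a given human is NP-hard. Amin et al. [2026] and Guo et al. [2026] give conditions for complementarity when predictions are combined, and Peng et al. [2024] give an impossibility result.

Parasurama and Ipeirotis [2026] study two-stage screening with Gaussian scores. They identify the level of agreement above which the screener's score becomes negatively informative. Example 1 rests on the same sign reversal.

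**Distributed hypothesis testing.** Our threshold $C$ is a known quantity. It is the exponent of hypothesis testing with zero-rate communication [Han, 1987; Shalaby and Papamarcou, 1992]. Watanabe [2018] builds tests from the sum of the same potentials, and proves second-order optimality among type-based schemes. Our construction below the threshold adapts Han's typicality test.

Our bound on product tests uses reverse hypercontractivity [Mossel et al., 2013], following its use in converses by Liu et al. [2020] and Sreekumar et al. [2024]. We claim no novelty for these tools. Zero-rate converses do not apply to a curator, whose list can carry exponentially many bits. The new step is a reduction from any curator–decider pair to a product test on a single answer.

## 3 Model

**Evidence.** Answers have labels $1,\dots,m$, and the correct label $I$ is uniform. There are $d$ agents and finite alphabets $\mathcal X_1,\dots,\mathcal X_d$. Let $P$ and $W$ be laws on $\prod_t\mathcal X_t$, with marginals $P_t$ and $W_t$.

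Each answer independently receives $n$ features, with law $P^n$ if it is correct and $W^n$ otherwise. Agent $t$ sees coordinate $t$ of every feature, so its *view* of an answer lies in $\mathcal X_t^n$. Throughout, we assume:

- $W$ has full support, and $P_t\ne W_t$ for at least one $t$.
- $d$, $P$ and $W$ are fixed and known to the designer, and $n\to\infty$.

We say that $m=m_n\ge2$ has *rate* $R$ if $(\log m)/n\to R$. Logarithms are natural, and $D$ is relative entropy.

**Collaboration model.** In a *call*, an agent ranks all $m$ answers and keeps the top $k$ of the current list. The ranking is any function of that agent's views and of a shared random seed, which is independent of $I$ and the evidence. It does not depend on the current list, so we exclude anchoring. Mallows and Plackett–Luce agents are special cases.

A *chain* is a fixed sequence of calls with sizes $m=k_0\ge k_1\ge\dots\ge k_T=1$. An agent may be called repeatedly, with different rankings. The chain's *accuracy* is the probability that it outputs $I$. It is *homogeneous* if all calls use the same agent.

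**Definition 3.1 (Pointwise call).** *A call is* pointwise *if it ranks by scores, where an answer's score depends only on its label, the agent's view of it, and the seed. Ties are broken by label.*

A Plackett–Luce agent that computes each logit from its view of that answer is pointwise. We study four optimal accuracies:

| Notation | Supremum over |
|---|---|
| $\mathrm{Acc}_t$ | all estimators that use only agent $t$'s views, including homogeneous chains |
| $\mathrm{Acc}_{\rm pair}$ | one call to agent 1, then one to agent 2 (for $d=2$) |
| $\mathrm{Acc}_{\rm pt}$ | chains of pointwise calls, of any depth |
| $\mathrm{Acc}_{\rm all}$ | all chains |

Let $C_t=D(P_t\|W_t)$. By Lemma 1 in Appendix A, $\mathrm{Acc}_t$ tends to one at rates below $C_t$ and to zero at rates above it.

**Definition 3.2 (Capacity and team logits).** *The team's* capacity *is*
$$C=\min\{D(Q\|W): Q_t=P_t\text{ for all }t\}.$$
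*The unique minimizer has the form $Q(x)=W(x)\exp\sum_t f_t(x_t)$, where $f_t$ is finite on the support of $P_t$ and $-\infty$ elsewhere [Csiszár, 1975]. The* team logit *of a view $x\in\mathcal X_t^n$ is $F_t(x)=\sum_{c=1}^n f_t(x_c)$. Define*
$$\Phi_n(L)=\sup\Big\{P^n(F_t\ge z_t\text{ for all }t)\;:\;z\in\mathbb R^d,\ \sum_t z_t\ge L\Big\}.$$

This minimization is an entropic optimal transport problem, and the $f_t$ are its Schrödinger potentials. They are unique up to constants that sum to zero, which do not affect $\Phi_n$. We have $\sum_t\mathbb E_Pf_t=C\ge\max_tC_t>0$. By the law of large numbers,
$$\Phi_n(L)\to1\ \text{ if }\limsup L/n<C,\qquad \Phi_n(L)\to0\ \text{ if }\liminf L/n>C.\tag{1}$$

## 4 Optimal Accuracy, Complementarity and Diversity Gain

### 4.1 Optimal Accuracy

**Theorem 1.** *In the model of Section 3, let $\mathrm{Acc}$ denote either $\mathrm{Acc}_{\rm pt}$, for any $d$, or $\mathrm{Acc}_{\rm pair}$, for $d=2$. For every sequence $m=m_n$ and every $\Lambda_n\to\infty$,*
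$$\Phi_n(\log m+\Lambda_n)-o(1)\ \le\ \mathrm{Acc}\ \le\ \Phi_n(\log m-\Lambda_n)+o(1).$$
*The lower bound is attained with at most one pointwise Plackett–Luce call per agent, in any prescribed order. The upper bound for pairs holds even if the curator chooses its list size from its evidence.*

*Proof sketch.* For the lower bound, agent $t$ keeps answers with $F_t\ge z_t$. A wrong answer passes every filter with probability at most $e^{-\sum z_t}$. Some care is needed to run these filters with fixed list sizes.

For the upper bound, we reduce to *product tests*, in which each agent separately accepts or rejects one answer. Reverse hypercontractivity shows that thresholding the $F_t$ is essentially the best product test. A pointwise chain is a product test once the other answers are fixed.

An unrestricted pair is not, because one answer's evidence can change the entire list and ranking. We therefore plant a constant number $K$ of undetectable decoys. To win, the correct answer must beat the decoys that are listed, and $K$ bits describe which decoys these are. We then reveal enough of the remaining evidence to make the agents independent. The noise left unrevealed makes those $K$ bits nearly independent of the correct answer's evidence. What remains is a product test. Appendix B gives the full proof. □

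The formula is symmetric in the agents. Once they are designed optimally, the choice of who curates does not affect it.

**Corollary 1.** *With $\mathrm{Acc}$ as in Theorem 1, $\mathrm{Acc}\to1$ at rates below $C$ and $\mathrm{Acc}\to0$ at rates above $C$. Suppose some $f_t$ is nonconstant on the support of $P_t$, and $\log m=nC+\zeta\sqrt n+o(\sqrt n)$. Then*
$$\mathrm{Acc}\to\sup_{z_1+\dots+z_d=\zeta}\Pr[G_t\ge z_t\text{ for all }t],$$
*where $G$ is a centered Gaussian vector with the covariance of $(f_1,\dots,f_d)$ under $P$.*

Shahkar et al. distinguish agreement on wrong answers from agreement on the correct one. Corollary 1 shows that the two act on different scales. Dependence on wrong answers enters the exponent $C$. With the marginals fixed, dependence on the correct answer matters only in the $\sqrt n$ window. There, larger covariances between the team logits can only help, by the inequality of Slepian [1962].

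### 4.2 Complementarity and Diversity Gain

Number the agents so that $C_1=\max_tC_t$, and define
$$\widetilde P_t(y)=\sum_xP_1(x)\,W(x_t=y\mid x_1=x).$$
This is the law of what agent $t$ sees on wrong answers that look correct to the strongest agent.

**Corollary 2.** *Let $\mathrm{Acc}$ be as in Theorem 1.*

*(a) If $P_t\ne\widetilde P_t$ for some $t$, then $C\ge C_1+D(P_t\|\widetilde P_t)>C_1$. At every rate in $(C_1,C)$ we have $\mathrm{Acc}\to1$, while every single agent and every homogeneous team has accuracy $o(1)$.*

*(b) If $P_t=\widetilde P_t$ for all $t$, then $C=C_1$. If also $P_1$ has full support, then $\mathrm{Acc}\le\mathrm{Acc}_1+o(1)$ for every sequence $m_n$.*

So a partner raises the threshold exactly when it can distinguish the correct answer from the strongest agent's convincing mistakes. The partner's own accuracy does not enter the condition. It can hold even when $P_t=W_t$, so that agent $t$ alone does no better than guessing.

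### 4.3 Optimal Misalignment

The constraint $Q_t=P_t$ can be rewritten as
$$f_t(x)=\log\frac{P_t(x)}{W_t(x)}-\log\mathbb E_W\Big[e^{\sum_{s\ne t}f_s}\,\Big|\,x_t=x\Big].$$
The first term is the logit that an agent should use when working alone. The second is a penalty for how attractive the answer would be to its teammates if it were wrong. If errors are independent, the penalty is constant and $C=\sum_tC_t$. In Example 1 the penalty reverses the curator's order.

A human decider usually cannot be redesigned, so we also treat a fixed decider. Let $d=2$ and fix $g:\mathcal X_2\to\mathbb R$. Put
$$Z_\lambda(x)=\sum_yW(y\mid x)e^{\lambda g(y)},\qquad \psi(\lambda)=\lambda\,\mathbb E_{P_2}g-\mathbb E_{P_1}\log Z_\lambda.$$

**Theorem 2.** *Suppose the decider is Plackett–Luce with logits $\sum_cg(y_c)$ and fixed temperature $\beta>0$. Let*
$$C_g=C_1+\max_{0\le\lambda\le1/\beta}\psi(\lambda).$$
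*At rates below $C_g$, some pointwise curator achieves accuracy $1-o(1)$. At rates above $C_g$, every curator has accuracy $o(1)$. Moreover, $C_g>C_1$ if and only if $\mathbb E_{P_2}g>\mathbb E_{\widetilde P_2}g$.*

The proofs of Corollaries 1 and 2 and of Theorem 2 are in Appendix C.

## 5 Deeper Composition

Theorem 1 covers pointwise chains of any depth and unrestricted pairs. It cannot be extended to three unrestricted calls.

**Proposition 1.** *There is a two-agent instance, with $m=300^n$, in which $\mathrm{Acc}_{\rm pt}\to0$ and $\mathrm{Acc}_{\rm pair}\to0$ for both orders of the agents, but a chain of three calls has accuracy $1-o(1)$.*

The reason is that a fixed list size performs a count. The number of answers that one agent removes from a set determines how far the next agent reaches down its own ranking. Repeating this effect gives the full-information benchmark.

**Theorem 3.** *In the model of Section 3, suppose $P_t\ne W_t$ for every $t$, and let $\ell=\log(P^n/W^n)$. For every sequence $m_n$ and every $\Lambda_n\to\infty$,*
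$$P^n(\ell\ge\log m+\Lambda_n)-o(1)\le\mathrm{Acc}_{\rm all}\le P^n(\ell>\log m-\Lambda_n)+o(1).$$
*The upper bound holds for every estimator that sees all the evidence. In particular, the threshold for unrestricted chains is $D(P\|W)$, which exceeds $C$ unless $P=Q$.*

Both constructions appear in Appendix D. They use irrelevant answers as scratch space, and the second makes exponentially many calls. Their purpose is to mark the limits of Theorem 1, not to serve as practical designs.

## 6 Conclusion

**Contributions:** In our evidence model, the largest rate at which the correct answer can be recovered is as follows.

| Team | Threshold |
|---|---|
| Any number of copies of agent $t$ | $D(P_t\Vert W_t)$ |
| Unrestricted pair, or pointwise chain of any depth | $C$ |
| Unrestricted chain, with every agent informative | $D(P\Vert W)$ |

For the middle row, we also found the accuracy at the threshold and a form of misalignment that attains it.

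**Future directions:** Our results are asymptotic, so they do not settle what happens with a few answers, as in multiple-choice benchmarks. Dependence between answers, anchoring, and learning the team logits from data remain open. So does the threshold for each fixed number of unrestricted calls above two.

## A Properties of the Evidence Model

In the *null experiment*, all $m$ answers have law $W^n$.

**Lemma 1.** *Fix the evidence of one agent, or of all agents, and let $\ell$ be the corresponding log-likelihood ratio of the correct answer. Any list $S$ computed from that evidence satisfies*
$$\Pr[I\in S,\ |S|\le N,\ \ell\le L]\le Ne^L/m.\tag{2}$$
*The best estimator has accuracy between $\Pr[\ell\ge\log m+\Lambda]-e^{-\Lambda}$ and $\Pr[\ell>\log m-\Lambda]+e^{-\Lambda}$.*

*Proof.* On $\{\ell\le L\}$, passing to the null experiment costs a factor of at most $e^L$. There $I$ is independent of $S$, which gives (2). Taking $N=1$ gives the upper bound. For the lower bound, output the answer with the largest likelihood ratio. By Markov's inequality, each wrong answer has ratio at least $me^\Lambda$ with probability at most $e^{-\Lambda}/m$. □

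Let $q$ be the least positive value of $Q$, and let $\kappa=2/q^3$. The next lemma is a form of reverse hypercontractivity. We prove it by the entropic method of Liu et al. [2018].

**Lemma 2.** *For all $n$ and all $u_t:\mathcal X_t^n\to[0,1]$,*
$$\mathbb E_{Q^n}\prod_tu_t\ \ge\ \prod_t(\mathbb E_{P_t^n}u_t)^\kappa.$$

*Proof.* Since $u_t\ge u_t^\kappa$, it suffices to prove the inequality with $u_t^\kappa$ on the left. That version follows from the case $n=1$ by integrating out one feature at a time. So let $n=1$, and assume every $\mathbb Eu_t>0$. Put
$$\nu_t=\frac{u_tP_t}{\mathbb Eu_t},\qquad\Delta=\sum_tD(\nu_t\|P_t),\qquad r=\|\otimes_t\nu_t-\otimes_tP_t\|_1.$$
Pinsker's inequality gives $r^2\le2\Delta$. We find a coupling $\nu$ of the $\nu_t$ with $D(\nu\|Q)\le\kappa\Delta$. Recall that $Q\ge q$ on the product of the supports of the $P_t$.

- If $r\le q$, take $\nu=Q+\otimes_t\nu_t-\otimes_tP_t$, which is nonnegative. Then $D(\nu\|Q)\le\sum(\nu-Q)^2/Q\le r^2/q\le\kappa\Delta$.
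- If $r>q$, take $\nu=\otimes_t\nu_t$. Then $D(\nu\|Q)\le\log(1/q)\le r^2/q^3\le\kappa\Delta$.

Jensen's inequality now gives
$$\log\mathbb E_Q\prod_tu_t^\kappa\ \ge\ \kappa\sum_t\mathbb E_{\nu_t}\log u_t-\kappa\Delta\ =\ \kappa\sum_t\log\mathbb Eu_t.\qquad\square$$

Let $H_L=\{\sum_tF_t\le L\}$. On this set, $Q^n\le e^LW^n$.

**Lemma 3 (Product tests).** *Let $u_t:\mathcal X_t^n\to[0,1]$ and $\delta\in(0,1)$. If $\mathbb E_{Q^n}[\mathbf 1_{H_L}\prod_tu_t]<\delta^{\kappa d}$, then $\mathbb E_{P^n}\prod_tu_t\le\Phi_n(L)+d\delta$.*

*Proof.* The claim is immediate if some $\mathbb E_{P_t^n}u_t<\delta$. Otherwise, let $z_t$ be the least $z$ with $\mathbb E_{P_t^n}[u_t\mathbf 1\{F_t\le z\}]\ge\delta$. Lemma 2 gives
$$\mathbb E_{Q^n}\prod_t\big(u_t\mathbf 1\{F_t\le z_t\}\big)\ge\delta^{\kappa d},$$
so the hypothesis forces $\sum_tz_t>L$. Hence
$$\mathbb E_{P^n}\prod_tu_t\le P^n(F_t\ge z_t\ \forall t)+\sum_t\mathbb E_{P_t^n}[u_t\mathbf 1\{F_t<z_t\}]\le\Phi_n(L)+d\delta.\qquad\square$$

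Lemmas 2 and 3 and the limits (1) also apply to any subset of the agents.

## B Omitted Proofs of Section 4.1

For each upper bound in Theorem 1, we fix the seed and $\delta\in(0,1)$. We find a constant $\Lambda$ such that, with $L=\log m-\Lambda$, the accuracy is at most $\Phi_n(L)+O(\delta)+o(1)$, uniformly over teams. This suffices because $\Phi_n$ is nonincreasing.

### B.1 Upper bound for pointwise chains

Drop any calls that remove nothing. For a label $i$, run the chain on the other $m-1$ answers with sizes $k_s-1$, and call the resulting lists $S_s$.

By induction, if $i$ survives $s-1$ calls of the real chain, the real list is $S_{s-1}\cup\{i\}$. It then survives call $s$ exactly when it outranks the $k_s$-th best member of $S_{s-1}$. Given the other answers, this is a condition on a single agent's view of $i$. So the output is $i$ exactly when its evidence lies in a product set $A_i$ determined by the other answers.

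Exactly one label is output in the null experiment, so $\sum_i\mathbb E\,W^n(A_i)=1$. Given $I=i$, the other answers have their null law. The accuracy is therefore $\mathbb E\,P^n(A_I)$, while
$$\mathbb E\,Q^n(A_I\cap H_L)\le e^L\,\mathbb E\,W^n(A_I)=e^{-\Lambda}.$$
Take $e^{-\Lambda}=\delta^{\kappa d+1}$. Markov's inequality and Lemma 3 bound the accuracy by $\Phi_n(L)+(d+1)\delta$. □

### B.2 Upper bound for unrestricted pairs

The curator produces an arbitrary set $S$ from its views, and the decider produces a ranking $\pi$ from its own. The output is the $\pi$-first member of $S$. Let $\ell_1=\log(P_1^n/W_1^n)$ and $\varepsilon=\frac12\min_{x,y}W(x,y)$.

Choose an integer $K$, and then $\Lambda\ge\log 2K$, so that $\eta=(2^{K+2}e^{-\Lambda}/\varepsilon)^{1/2}$ satisfies
$$\frac1{K+1}+\eta\le\delta^{2\kappa+1},\qquad Ke^{-\Lambda/2}+\eta\le\delta.\tag{3}$$
If $L<0$, then $\Phi_n(L)=1-o(1)$ by (1) and there is nothing to prove. So assume $L\ge0$. With $B=2e^L$ and $N=m-K$, we have $B/N\le4e^{-\Lambda}$.

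**Step 1: Plant decoys.** Define the probability law
$$\nu=Q^n|_{H_L}+Q^n(H_L^c)\,W^n,\qquad\text{so that}\quad\nu\le BW^n.$$
Choose distinct uniformly random wrong labels $J_1,\dots,J_K$, and redraw their evidence independently from $\nu$.

Planting one decoy among $N'\ge N$ null answers has likelihood ratio equal to an average of $N'$ independent copies of $\nu/W^n$. This average has mean one and variance at most $B/N$. Each planting therefore changes the joint law of $I$ and the evidence by at most $\frac12\sqrt{B/N}\le e^{-\Lambda/2}$ in total variation.

Let $V$ be the event that $I\in S$ and that $I$ precedes, in $\pi$, every decoy in $S$. Success implies $V$. Write $\Pr_P$ for the planted experiment, and $\Pr_\nu$ for its variant in which answer $I$ also has law $\nu$. Then
$$\text{accuracy}\le\Pr\nolimits_P[V]+Ke^{-\Lambda/2},\qquad\Pr\nolimits_\nu[V]\le\frac1{K+1}.\tag{4}$$
The second bound holds because $I,J_1,\dots,J_K$ are exchangeable under $\Pr_\nu$, and at most one of them comes first among those in $S$.

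**Step 2: Make the agents independent.** Write $W=\varepsilon\,W_1\otimes W_2+(1-\varepsilon)W'$. Then $W'$ is a probability law with marginals $W_1$ and $W_2$.

Generate each feature of each answer outside $\{I,J_1,\dots,J_K\}$ as follows. With probability $\varepsilon$ it is *hidden* and drawn from $W_1\otimes W_2$. Otherwise it is *revealed* and drawn from $W'$.

Let $\xi$ record $I$, the decoys and their evidence, the hidden positions, and the revealed values. It has the same law in both experiments, and it is independent of the evidence $(x,y)$ of answer $I$. Given $\xi$, $x$ and $y$, the two agents' remaining evidence is independent.

Call $(\mathbf 1\{J_r\in S\})_{r\le K}$ the *pattern*. For $\tau\in\{0,1\}^K$, define
$$\begin{aligned}
a_\tau(x)&=\Pr[\text{pattern}=\tau\mid\xi,x],\\
u_\tau(x)&=\Pr[I\in S\mid\text{pattern}=\tau,\ \xi,x],\\
v_\tau(y)&=\Pr[I\text{ precedes every }J_r\text{ with }\tau_r=1\mid\xi,y],
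\end{aligned}$$
with $u_\tau(x)=0$ when $a_\tau(x)=0$. Conditional independence gives
$$\Pr[V\mid\xi,x,y]=\sum_\tau a_\tau(x)u_\tau(x)v_\tau(y).\tag{5}$$

**Step 3: The pattern barely depends on $x$.** Let $\bar a_\tau=\int a_\tau\,dW_1^n$. For each $\xi$, this is a probability vector indexed by $\tau$. We claim that
$$\mathbb E_\xi\sum_\tau\int(a_\tau-\bar a_\tau)^2\,dW_1^n\le\frac1{\varepsilon N}.\tag{6}$$

We use the standard bound on noisy influences [O'Donnell, 2014], applied to whole answers. Fix the decoys and their evidence, so that $I$ is uniform on the other $N$ labels. Generate all $N$ of these answers as in Step 2. The curator's symbols are then i.i.d. with law $W_1$, independently of which positions are hidden.

Let $h$ be the indicator that the pattern equals $\tau$. Write its orthogonal (Efron–Stein) decomposition as $h=\sum_Uh_U$, where $U$ ranges over sets of (answer, feature) positions. Each $h_U$ depends only on the positions in $U$, and averaging over any one of them gives zero.

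When $I=i$, the difference $a_\tau-\bar a_\tau$ is therefore the sum of those $h_U$ for which $U$ meets answer $i$ and has no hidden position outside it. Suppose $U$ meets $b(U)$ answers, one of which is $i$. Then it has no hidden position outside $i$ with probability at most $(1-\varepsilon)^{b(U)-1}$. By orthogonality,
$$\sum_i\mathbb E\big[(a_\tau-\bar a_\tau)^2\mid I=i\big]\le\sum_Ub(U)(1-\varepsilon)^{b(U)-1}\,\mathbb Eh_U^2\le\frac{\mathbb Eh^2}{\varepsilon}.$$
The values $\mathbb Eh^2$ sum to one over $\tau$. Dividing by $N$ proves (6).

Now let $\mu\le BW_1^n$ be any measure of mass at most one. Cauchy–Schwarz and (6) give
$$\mathbb E_\xi\sum_\tau\int|a_\tau-\bar a_\tau|\,d\mu\le\Big(\frac{2^KB}{\varepsilon N}\Big)^{1/2}\le\eta.\tag{7}$$

**Step 4: Extract a product test.** Draw $\xi$, and then draw $\tau$ with probabilities $\bar a_\tau$. Set $u=u_\tau\mathbf 1\{\ell_1\le L\}$ and $v=v_\tau$.

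Apply (7) to $P_1^n$ restricted to $\{\ell_1\le L\}$, and also to the first marginal of $\nu$. Together with (3)–(5), this gives
$$\text{accuracy}\le P_1^n(\ell_1>L)+\mathbb E_{\xi,\tau}\mathbb E_{P^n}[uv]+\delta,\qquad\mathbb E_{\xi,\tau}\mathbb E_{Q^n}[\mathbf 1_{H_L}uv]\le\delta^{2\kappa+1}.$$
By Markov's inequality, with probability at least $1-\delta$ the pair $(u,v)$ satisfies
$$\mathbb E_{Q^n}[\mathbf 1_{H_L}uv]<\delta^{2\kappa}.\tag{8}$$

*Case $C>C_1$.* Lemma 3 bounds the accuracy by $P_1^n(\ell_1>L)+\Phi_n(L)+4\delta$. If $L\ge n(C+C_1)/2$, the first term is $o(1)$. Otherwise $\Phi_n(L)=1-o(1)$, and the desired bound is trivial.

*Case $C=C_1$.* The chain rule for relative entropy forces $Q(x,y)=P_1(x)W(y\mid x)$. We may therefore take $F_1=\ell_1$ and $F_2=0$, so that $u$ vanishes outside $H_L$. By Lemma 2, (8) implies that $u$ or $v$ has mean below $\delta$, and hence $\mathbb E_{P^n}[uv]<\delta$. The accuracy is at most $P_1^n(\ell_1>L)+3\delta\le\Phi_n(L)+3\delta$. □

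### B.3 Lower bound

**Lemma 4 (Filters with fixed list sizes).** *Let $A_t\subseteq\mathcal X_t^n$ for $t\le r$, and let $q_t=W^n(A_1\times\dots\times A_t)$. Suppose $mq_r\to0$ and, if $r\ge2$, $mq_{r-1}\to\infty$. Then one pointwise Plackett–Luce call to each of agents $1,\dots,r$ achieves accuracy at least $P^n(A_1\times\dots\times A_r)-o(1)$.*

*Proof.* Say that an answer *passes* call $t$ if agent $t$'s view of it lies in $A_t$. The agent ranks passing answers first, in uniformly random order. Logits equal to a large enough multiple of $\mathbf 1_{A_t}$ produce this ranking up to total variation $o(1)$.

Put $q_0=1$, $\theta_t=q_t/q_{t-1}$ and $\alpha=(mq_{r-1})^{-1/4}$. For $t<r$, use the size $k_t=\lfloor(1-\alpha)\theta_tk_{t-1}\rfloor$. Then $k_t\le mq_t$ and $k_t\sim mq_t$.

Condition on the correct answer passing all $r$ filters. Suppose that after $t-1$ calls it is still listed, and that the listed wrong answers are independent with law $W^n$ conditioned on passing so far. The number $M$ of them that pass call $t$ is binomial with parameters $k_{t-1}-1$ and $\theta_t$.

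For $t<r$, Chebyshev's inequality places $M$ within a factor $1\pm\alpha$ of $\theta_tk_{t-1}$, with probability $1-o(1)$. In that case $M\ge k_t$, so only passing answers are kept. The correct answer is kept with probability $k_t/(M+1)=1-o(1)$. These events depend only on pass indicators and tie-breaking, so the inductive hypothesis is preserved.

At call $r$, keep one answer. The expected number of listed wrong answers that pass is at most $mq_r=o(1)$. □

To prove the lower bound in Theorem 1, we may decrease $\Lambda_n$ so that it is $o(n)$. By passing to subsequences, we may assume that $m$ has a rate $R\in[0,\infty]$. Let $C_{[t]}$ be the capacity of the first $t$ agents, which is nondecreasing in $t$. If $R>C$, there is nothing to prove, by (1).

*Case $0<R<C$.* Let $r$ be the first index with $C_{[r]}>R$. Let $A_t$ contain the views whose empirical law is within $\ell^1$ distance $3\eta$ of $P_t$. The correct answer passes every filter with probability $1-o(1)$. For small $\eta>0$, Sanov's theorem and compactness give $mq_r\to0$.

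If $r\ge2$, restrict attention to the first $r-1$ agents and let $Q'$ be their minimizer. The law $(1-\eta)Q'+\eta W$ has marginals within $2\eta$ of the $P_t$. By convexity, its divergence from $W$ is at most $(1-\eta)R$. Sanov's theorem gives $mq_{r-1}\to\infty$, and Lemma 4 gives accuracy $1-o(1)$.

*Case $R=0$.* Call only one agent with $C_t>0$, and use the same filter with $r=1$.

*Case $R=C$.* We may assume $\Phi_n(\log m+\Lambda_n)\to p>0$. Let $r$ be the first index with $C_{[r]}=C$. By the chain rule, $Q$ and $W$ have the same conditional law given the first $r$ coordinates. So we may take $f_t=0$ for $t>r$.

Choose thresholds $z_t$ that attain $p-o(1)$, and let $A_t=\{F_t\ge z_t\}$. Necessarily $z_t\le0$ for $t>r$, so $\sum_{t\le r}z_t\ge\log m+\Lambda_n$. Since $\mathbb E_{W^n}\exp\sum_{t\le r}F_t=1$, Markov's inequality gives $mq_r\le e^{-\Lambda_n}$.

If $r\ge2$, choose $R'\in(C_{[r-1]},C)$. Apply Lemma 3 to the first $r-1$ agents, with $u_t=\mathbf 1_{A_t}$, $L=nR'$ and $\delta=p/(2d)$. By (1), its conclusion fails for large $n$, so its hypothesis must fail too. Thus $e^{nR'}q_{r-1}$ is bounded below by a positive constant, and $mq_{r-1}\to\infty$. Lemma 4 gives accuracy at least $p-o(1)$. □

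## C Omitted Proofs of the Corollaries, Theorem 2 and Example 1

**Proof of Corollary 1.** Take $\Lambda_n=n^{1/4}$. The threshold follows from (1). For the window, the central limit theorem for $(F_t-n\mathbb E_Pf_t)/\sqrt n$ holds uniformly over orthants. Indeed, coordinates of zero variance are identically zero, and the others have continuous limiting marginals. The limiting supremum is continuous in $\zeta$ because some $G_t$ has a bounded density. Both sides of Theorem 1 therefore converge to it. □

**Proof of Corollary 2.** Let $\widetilde P=P_1\,W(\cdot\mid x_1)$, whose marginals are the $\widetilde P_t$. The chain rule and data processing give
$$C=C_1+D(Q\|\widetilde P)\ge C_1+D(P_t\|\widetilde P_t).$$
Part (a) follows from Corollary 1 and Lemma 1.

In part (b), $\widetilde P$ is feasible. Hence $Q=\widetilde P$, $C=C_1$ and $\Phi_n(L)=P_1^n(\ell_1\ge L)$. If $P_1$ has full support, then $\log(P_1/W_1)$ has positive variance under $P_1$, because $P_1\ne W_1$. The central limit theorem gives $P_1^n(|\ell_1-\log m|\le n^{1/4})\to0$. Now compare the upper bound of Theorem 1 with the lower bound of Lemma 1. □

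**Proof of Theorem 2.** Let $G(y)=\sum_cg(y_c)$ and $\gamma=\mathbb E_{P_2}g$, and let $\lambda$ maximize $\psi$ on $[0,1/\beta]$. The decider maximizes the score $G+\beta\Gamma$, with independent standard Gumbel noise $\Gamma$. This noise satisfies
$$\tfrac12\min(1,e^{-a})\le\Pr[\Gamma>a]\le\min(1,e^{-a}).$$

Fix a small $\eta>0$, and write $\eta'$ for quantities that tend to zero with $\eta$. Let $A$ contain the curator's views whose empirical law is within $3\eta$ of $P_1$. With probability $1-o(1)$, the correct answer has its view in $A$ and its score within $n\eta$ of $n\gamma$.

*Rates $R<C_g$.* If $R<C_1$, the curator succeeds alone. If $R\ge C_1$ and $R>0$, then $mW_1^n(A)\to\infty$, as in Appendix B.3. With probability $1-o(1)$, the first call of Lemma 4 then produces a list that contains $I$ and has all its views in $A$. Its size is at most $me^{-n(C_1-\eta')}$. If $R=C_1=0$, the full list has these properties.

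Since $\min(1,a)\le a^{\lambda\beta}$, a wrong answer with curator view $x\in A$ satisfies
$$\Pr[G+\beta\Gamma\ge n(\gamma-\eta)\mid x]\le e^{-\lambda n(\gamma-\eta)}\prod_cZ_\lambda(x_c)\le e^{-n(\psi(\lambda)-\eta')}.$$
A union bound over the list gives accuracy $1-o(1)$.

*Rates $R>C_g$.* Apply (2) to the listed answers whose views lie in $A$. Outside an event of probability $o(1)$, either $I$ is not listed, or more than $me^{-n(C_1+2\eta)}$ listed answers have views in $A$.

Let $\gamma_\lambda=\gamma-\psi'(\lambda)$. The optimality conditions on $[0,1/\beta]$ give
$$\lambda\gamma_\lambda+(\gamma-\gamma_\lambda)^+/\beta=\lambda\gamma.$$

Fix $x\in A$. Under the tilted conditional law $\prod_cW(y_c\mid x_c)e^{\lambda g(y_c)}/Z_\lambda(x_c)$, the sum $G$ is within $n\eta'$ of $n\gamma_\lambda$ with probability at least $1/2$. Under $W^n(\cdot\mid x)$, this event therefore has probability at least
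$$\exp\big(-n(\lambda\gamma_\lambda-\mathbb E_{P_1}\log Z_\lambda+\eta')\big).$$
The noise then lifts the score above $n(\gamma+\eta)$ with probability at least $\exp(-n((\gamma-\gamma_\lambda)^+/\beta+\eta'))$. The product of these two bounds is $e^{-n(\psi(\lambda)+\eta')}$.

Given $I$, the curator's views and its list, these events are independent across wrong answers. Since $R>C_1+\psi(\lambda)$, for small $\eta$ one of them occurs with probability $1-o(1)$. The accuracy is therefore $o(1)$.

Finally, $\psi$ is concave, $\psi(0)=0$ and $\psi'(0)=\mathbb E_{P_2}g-\mathbb E_{\widetilde P_2}g$. This gives the last claim. □

**Verification of Example 1.** Here $W(x,y)=(1+0.99xy)/4$, and $C_1<C_2<0.131$. The first claim follows from Lemma 1.

For the second, give $y$ a mean slightly above $0.5$ and draw $x$ from $W(\cdot\mid y)$. This law has divergence below $0.14$ from $W$, and both of its means exceed those of $P$. By Sanov's theorem, with probability $1-o(1)$ some wrong answer beats the correct one in both sums. That answer survives whenever the correct one does.

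For the third, every coupling of $P_1$ and $P_2$ has $\Pr[x\ne y]\ge0.2$, while $W(x\ne y)=0.005$. Data processing gives
$$C\ge0.2\log40+0.8\log(0.8/0.995)>0.56.$$
If $f_1$ were nondecreasing, then $\mathbb E_Q[x\mid y]\ge0.99y$, which would give $0.1\ge0.495$. So $f_1$ is decreasing, and the filter $F_1\ge n(\mathbb E_Pf_1-\eta)$ removes exactly the sums above a cutoff. This cutoff exceeds $0.1n$, so $q_1\to1$. For small $\eta$, Lemma 4 applies with this filter and the corresponding one for $F_2$. □

## D Omitted Proofs of Section 5

**Proof of Proposition 1.** Both alphabets are $\{0,1,\bot\}$. Let $P$ be uniform on $\{(0,0),(1,1)\}$. Let $W$ give mass $10^{-3}$ to each pair other than $(\bot,\bot)$, which receives the rest. Then $Q$ is uniform on $\{0,1\}^2$, and $C=\log250<\log300$. Corollary 1 gives the negative claims.

An agent's *candidates* are the answers whose views contain no $\bot$. A candidate's *key* consists of that view and its label modulo $4^n$. Using the smallest labels, reserve a block of $2^n$ scratch answers for each of the $8^n$ keys. Also reserve two spare pools of $4^n$ scratch answers each.

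Each agent has at most $1.8^n$ wrong candidates in expectation. By Markov's inequality, all of the following hold with probability $1-o(1)$:

- Each agent has at most $2^n$ candidates, and none is a scratch answer.
- No two distinct answers that are candidates of either agent have congruent labels. The expected number of such pairs is $O(1.8^{2n}/4^n)$.
- No wrong candidate has identical views for both agents. The expected number of these is at most $0.6^n$.

On this event, each agent's keys are distinct, and the only key held by both is that of $I$. The three calls are:

1. Agent 1 removes the blocks of its keys. It pads from the first pool so that it removes exactly $4^n$ answers.
2. Agent 2 orders its candidates by label. It forms a set $T$ with $r$ answers from the block of its $r$-th candidate, for every $r$, and pads $T$ from the second pool to size $4^n$. It ranks $T$ first and its candidates next, in order, and keeps $4^n$ answers.
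3. Either agent picks the largest remaining label.

If $I$ is agent 2's $r$-th candidate, the first call removed exactly $r$ members of $T$. The second call therefore keeps exactly the first $r$ candidates, and the third outputs $I$. □

**Proof of Theorem 3.** The upper bound is Lemma 1. Since $P$ is feasible in Definition 3.2 and the minimizer is unique, $D(P\|W)>C$ unless $P=Q$.

For the lower bound, we may assume $\Lambda_n\le n$ and $\log m\le n(D(P\|W)+1)$. Since $P_t\ne W_t$ for every $t$, there are $\gamma>0$ and sets $A_t$ with $P_t^n(A_t)\to1$ and $W_t^n(A_t)\le e^{-3\gamma n}$. If $m\le e^{2\gamma n}$, one call succeeds by Lemma 4. So assume $m>e^{2\gamma n}$.

*Nominees.* Set aside $o(m)$ labels as scratch answers, to be allocated below. Split the rest into buckets of size $\lceil e^{\gamma n}\rceil$, with the last possibly smaller. In each bucket, agent $t$ nominates the first answer whose view lies in $A_t$, or the first answer if there is none. With probability $1-o(1)$, $I$ is not a scratch answer and every agent nominates it in its bucket.

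*An integer test.* Let $P'=(1-1/n)P+W/n$ and $w(x)=\lfloor n\log(P'(x)/W(x))\rfloor$, so that $|w|=O(n\log n)$. Call an answer *convincing* if its features satisfy
$$\frac1n\sum_cw(x_c)\ge\log m+\Lambda_n-3.$$
The left side is at least $\ell-3$ for $n\ge2$. So $I$ is convincing whenever $\ell\ge\log m+\Lambda_n$. The exponential of the left side has mean at most one under $W^n$. Hence, with probability at least $1-e^{3-\Lambda_n}$, no wrong answer is convincing.

In each bucket, let agent $t$'s *word* be its view of its nominee, followed by that nominee's binary label. Words have length $O(n)$. Say that a bucket *passes* if all agents nominate the same answer and that answer is convincing. Passing can be written as
$$\sum_pw_p(a_p^1,\dots,a_p^d)\ge\theta,\tag{9}$$
where $a_p^t$ is symbol $p$ of agent $t$'s word. To obtain this form, shift $w$ to be nonnegative. At each label position, give unanimous agreement a weight larger than the total possible weight of the features, and give disagreement weight zero. All weights and $\theta$ are then nonnegative integers, bounded by some $K=\mathrm{poly}(n)$.

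*Scratch answers.* For each bucket, position $p$ and tuple $a$ of symbols, reserve a block of $K$ scratch answers and *mark* $w_p(a)$ of them. Also reserve $\theta$ spares per bucket. This uses $\mathrm{poly}(n)\lceil me^{-\gamma n}\rceil=o(m)$ labels.

*The chain.* There are three phases.

1. Each agent $t$ in turn removes every remaining block whose $t$-th symbol differs from its own symbol at that position. It does so by ranking all such blocks last. The number removed does not depend on the evidence. Afterwards, the number of marked survivors of each bucket equals the left side of (9).
2. For each bucket, call agent 1 to remove $\theta$ answers. From the bottom upward, its ranking lists that bucket's marked answers, then its nominee, then that bucket's spares. The nominee survives exactly when (9) holds, and no other bucket is affected.
3. Agent 1 ranks its nominees first and keeps one answer.

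If $I$ is nominated by every agent and is the only convincing answer, it is the only surviving nominee and is output. This has probability at least $P^n(\ell\ge\log m+\Lambda_n)-o(1)$. □
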